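# A Necessary and Sufficient Tuning Condition for Risk Consistency in a Nonparametric Concurrent Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interaction effects in a nonparametric concurrent regression model can be estimated by least squares with an $L_1$ penalty on the components of a reproducing kernel Hilbert space. Pan, Wang and Wu gave the excess risk bound $O_p(\lambda_n)$ when the risk has a minimizer and $n\lambda_n^6\to\infty$. We find the exact condition on the tuning parameter. Consider independent, fully observed curves, finitely many components with fixed positive weights, and a deterministic sequence $\lambda_n\to0$. The estimator is risk consistent for every distribution with a square-integrable response if and only if $\liminf n\lambda_n^2>0$. Under this condition the excess risk is $o_p(\lambda_n)$ whenever a minimizer exists. Otherwise, the risk diverges along a subsequence for some distribution with bounded covariates and a bounded pure-noise response. For $\lambda$ above a constant multiple of $n^{-1/2}$, we also prove a finite-sample oracle inequality that needs no clipping, minimizer or design condition. Lower bounds show that the resulting rates are optimal.

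**Keywords:** $L_1$ criterion; leave-one-out stability; oracle inequality; reproducing kernel Hilbert space; universal consistency

## 1. Introduction

In many longitudinal studies, the covariate recorded at each time is itself a curve. Stroke rehabilitation is one example: a clinical score is followed over time, together with limb movements recorded at every visit [1,2]. Such data are described by the nonparametric concurrent regression model (NCRM)

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$

where $\boldsymbol x_i(t,\cdot)$ consists of $q$ functions. Zhai et al. [2] estimated $f$ in a reproducing kernel Hilbert space (RKHS). Pan et al. [1] split this space into main effects and interactions and penalized the sum of the component norms, following [3,4].

Theorem 2 of [1] is stated with the penalty combined into one norm. It assumes a square-integrable response and a risk minimizer in the RKHS, and it gives the excess risk bound $O_p(\lambda_n)$ if $\lambda_n\to0$ and $n\lambda_n^6\to\infty$. The guaranteed rate is therefore slower than $n^{-1/6}$.

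More is known for the squared norm penalty. Christmann and Steinwart [5] gave sufficient conditions for consistency under a second moment. Zhang [6] and Mourtada and Rosasco [7] obtained sharp bounds by leave-one-out arguments. Optimal rates under eigenvalue decay were proved in [8] and extended to noise with three conditional moments in [9].

Results for other penalties need additional restrictions. Lower powers of the norm were studied in [10–12] for bounded responses, and the estimator in [11] is clipped. That one tuning parameter can then serve several smoothness levels goes back to [10,11]. Page and Grünewälder [13] considered norm-constrained least squares with bounded conditional variance and a regression function of interpolation smoothness $\beta\in(0,1)$. They obtained the expected error $n^{-\beta/2}$, which improves to $n^{-\beta/(1+\beta)}$ when the regression function is bounded and the estimator is clipped. The fast rates for sums of norms in [14,15] use bounded noise and conditions on the dependence among components. Standard arguments of this kind lead to the rate $n^{-1/2}$ when a minimizer exists. To our knowledge, they give no necessary and sufficient tuning condition for the unclipped estimator.

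This paper supplies that condition. Under a second moment alone, $\liminf n\lambda_n^2>0$ is necessary and sufficient both for universal risk consistency and for the conclusion of [1]. No logarithmic factor or minimum constant is involved. We also show that the estimator attains the best penalized population risk with asymptotic leading constant one. The main difficulty arises when no minimizer exists, because the norm of the estimator may then grow almost as fast as $\sqrt n$. The usual stability argument [16] needs a strongly convex penalty. We replace it with the observation that a sum of $Q$ norms has curvature outside a random subspace of dimension at most $Q$, and that such a subspace has total leverage at most $Q$.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Nonparametric Concurrent Regression Model

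Let $t\in[0,1]$ and $x_j(t,\cdot)\in L^2[0,1]$. Let $\mathcal G$ be the RKHS of the Gaussian kernel $\exp(-\|u-u'\|_2^2/2)$ on $L^2[0,1]$. Let $\mathcal H^{(1)}$ be the second-order Sobolev space on $[0,1]$ with the norm used in [1]. The model space is

$$\mathcal H=\mathcal H^{(1)}\otimes(\{1\}\oplus\mathcal G)^{\otimes q}=\mathcal H_1\oplus\cdots\oplus\mathcal H_Q .$$

The orthogonal components $\mathcal H_v$ are those of the smoothing spline analysis of variance decomposition, or any grouping of them. The space $\mathcal H$ is separable, and its kernel $\mathcal K$ is bounded by a constant $\kappa^2$. We write $\|\cdot\|$ for its norm and $\Pi_v$ for the projection onto $\mathcal H_v$.

The subjects $(\boldsymbol x_i,y_i)$ are independent copies of a jointly measurable process $(\boldsymbol x,y)$ with distribution $P$. The dependence along $t$ is arbitrary. Put

$$\Phi_t=\mathcal K\big(\cdot,(t,\boldsymbol x(t,\cdot))\big),\qquad (Xf)(t)=\langle f,\Phi_t\rangle=f(t,\boldsymbol x(t,\cdot)).$$

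The random operator $X:\mathcal H\to L^2[0,1]$ has norm at most $\kappa$. Define

$$\|f\|_P^2=E\|Xf\|_2^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n\|X_if\|_2^2 .$$

The risk is $R(f)=E\|y-Xf\|_2^2$, and $R^*=\inf_{\mathcal H}R$. Let $\mathcal P$ be the class of distributions with $|P|_2=E\|y\|_2^2<\infty$. Let $\mathcal P_0\subset\mathcal P$ consist of those for which $R^*$ is attained. Theorem 2 of [1] concerns $\mathcal P_0$.

## 3. Model Selection and Estimation

Fix positive weights $w_v$. After rescaling $\lambda$, we may assume $w_v\ge1$. The estimator is any measurable choice of

$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n\|y_i-X_if\|_2^2+\lambda J(f)\Big\},\qquad J(f)=\sum_{v=1}^Qw_v\|\Pi_vf\|.\tag{2}$$

Minimizers exist because the criterion is convex, continuous and coercive. We have $\|f\|\le J(f)\le|w|\,\|f\|$, where $|w|^2=\sum_vw_v^2$. The case $Q=1$ is the estimator in Theorem 2 of [1]. General $Q$ covers criterion (5) of [1] with positive weights and a fixed ratio of its two tuning parameters.

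The benchmark is the approximation error function (compare [17])

$$A(\lambda)=\min_{f\in\mathcal H}\{R(f)-R^*+\lambda J(f)\},\tag{3}$$

and $f_\lambda$ denotes a minimizer in (3). For every $P\in\mathcal P$, the function $A$ is concave, nondecreasing and at most $|P|_2$, and $A(\lambda)\to0$ as $\lambda\to0$.

Let $\mu$ be the projection of $y$ onto the closure of $\{Xf:f\in\mathcal H\}$ in $L^2(P;L^2[0,1])$, and set $\epsilon=y-\mu$. Then

$$EX^*\epsilon=0,\qquad E\|\epsilon\|_2^2=R^*,\qquad R(f)-R^*=E\|\mu-Xf\|_2^2 .$$

Thus the model need not be correctly specified.

## 4. Statistical Properties

The main result identifies all admissible tuning sequences. It is proved in Appendix B.

**Theorem 1.** *Let $\lambda=\lambda_n>0$ be deterministic with $\lambda_n\to0$. The following statements are equivalent.*

*(a) $\liminf_{n\to\infty}n\lambda_n^2>0$.*

*(b) $R(\hat f)\to R^*$ in probability for every $P\in\mathcal P$.*

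*(c) $R(\hat f)-R^*=O_p(\lambda_n)$ for every $P\in\mathcal P_0$.*

*(d) $R(\hat f)-R^*=o_p(\lambda_n)$ for every $P\in\mathcal P_0$.*

*If (a) holds, then for every $P\in\mathcal P$,*

$$R(\hat f)-R^*+\lambda_nJ(\hat f)=A(\lambda_n)+o_p\big(A(\lambda_n)+\lambda_n\big).\tag{4}$$

*If (a) fails, there is a $P\in\mathcal P_0$, depending on $(\lambda_n)$, for which $R(\hat f)\to\infty$ in probability along a subsequence. Under this $P$, the covariates satisfy $\|x_j(t,\cdot)\|_2\le1$, and $y$ is a random sign independent of $\boldsymbol x$.*

Under the assumptions of [1], the choice $\lambda_n=cn^{-1/2}$ therefore gives excess risk $o_p(n^{-1/2})$ for any $c>0$. The same choice is consistent without a minimizer. Below this order, even boundedness of the risk can fail.

The next result is uniform in $P$. It is proved in Appendix C.

**Theorem 2.** *Let $\sigma>0$, $|P|_2\le\sigma^2$ and $0<\delta<1/4$. Suppose that $\gamma=\kappa\sigma/(\lambda\sqrt n)\le\delta/12$. Then, with probability at least $1-4\delta$,*

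$$R(\hat f)-R^*+\lambda J(\hat f)\le\big(1+700\,Q\gamma\delta^{-5/2}\big)A(\lambda).\tag{5}$$

There is no additive remainder, and the leading factor tends to one as $\lambda\sqrt n\to\infty$. The smoothness condition of [13] gives $A(\lambda)=O(\lambda^{2\beta/(1+\beta)})$. Hence (5) yields the rate $n^{-\beta/(1+\beta)}$ at any fixed confidence level, without clipping, a bounded regression function or knowledge of $\beta$.

For a particular distribution, smaller tuning parameters may be admissible. Let $C_t=E(\Phi_t\otimes\Phi_t)$, and for $\tau>0$ define

$$\ell_\tau(t)=\langle\Phi_t,(C_t+\tau)^{-1}\Phi_t\rangle,\qquad \mathcal N(\tau)=E\int_0^1\{\kappa^2+\epsilon(t)^2\}\,\ell_\tau(t)\,dt.$$

This is a version of the effective dimension of [8], computed separately at each time.

**Proposition 1.** *If $P\in\mathcal P_0$, $\lambda_n\to0$ and $\mathcal N(\lambda_n)=o(n\lambda_n)$, then $R(\hat f)-R^*=o_p(\lambda_n)$.*

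For example, suppose that $E[\epsilon(t)^2\mid\boldsymbol x(t,\cdot)]$ is uniformly bounded. Suppose also that the kernel of $(\{1\}\oplus\mathcal G)^{\otimes q}$ has eigenvalues $O(k^{-b})$, $b>1$, under the law of $\boldsymbol x(t,\cdot)$, uniformly in $t$. The eigenvalues of $C_t$ are bounded multiples of these, so $\mathcal N(\tau)=O(\tau^{-1/b})$. Every $\lambda_n\to0$ with $n^{b/(b+1)}\lambda_n\to\infty$ is then admissible.

Without such information, the preceding rates cannot be improved. Let $\Gamma:[0,\infty)\to[0,1]$ be concave and nondecreasing, with $\Gamma(0)=0<\Gamma(1)$. Let $\mathcal P(\Gamma)$ consist of all $P$ with $|P|_2\le1$ and $A\le\Gamma$. The following result is proved in Appendix D.

**Theorem 3.** *Let $\tilde f_n$ be any sequence of estimators.*

*(i) There is a $c>0$, depending only on the weights, such that for every $\Gamma$ and $n\ge\Gamma(1)^{-2}$,*

$$\sup_{P\in\mathcal P(\Gamma)}\Pr\{R(\tilde f_n)-R^*\ge c\,\Gamma(n^{-1/2})\}\ge1/7.$$

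*(ii) For every positive sequence $\rho_n\to0$, there is a $P\in\mathcal P_0$ with bounded covariates and response for which $R(\tilde f_n)-R^*$ is not $O_p(\rho_nn^{-1/2})$.*

By Theorem 2 and the concavity of $\Gamma$, the choice $\lambda=12\kappa/(\delta\sqrt n)$ attains the order $\Gamma(n^{-1/2})$ on $\mathcal P(\Gamma)$ with probability at least $1-4\delta$. One tuning parameter is thus minimax rate optimal for all $\Gamma$. Part (ii) shows that $o_p(n^{-1/2})$ cannot be replaced by any specified faster rate on $\mathcal P_0$.

## 5. Conclusions

For the $L_1$ estimator in the NCRM, $\liminf n\lambda_n^2>0$ is the exact condition for a vanishing tuning sequence to give risk consistency under a second moment. A tuning parameter of order $n^{-1/2}$ also gives the optimal distribution-free rates. These results concern prediction from fully observed curves, with positive weights and deterministic tuning. They do not address cross-validation or exact recovery of the nonzero interactions.

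## Appendix A. Auxiliary Results

### A.1. Basic Inequalities

Put $\Delta=\hat f-f_\lambda$, $b_i=\mu_i-X_if_\lambda$ and $\bar b^2=n^{-1}\sum_i\|b_i\|_2^2$. Define

$$\zeta=\frac1n\sum_iX_i^*\epsilon_i,\qquad \xi=\frac1n\sum_iX_i^*(y_i-X_if_\lambda)-EX^*(y-Xf_\lambda).$$

We have $R(f_\lambda)\le R(0)=|P|_2$. Computing variances gives

$$E\|\zeta\|^2,\ E\|\xi\|^2\le\frac{\kappa^2|P|_2}n,\qquad E\|\xi-\zeta\|^2\le\frac{\kappa^2A(\lambda)}n,\qquad E\bar b^2+\lambda J(f_\lambda)=A(\lambda).\tag{A1}$$

Let

$$\Lambda=\lambda J(\hat f)-\lambda J(f_\lambda)-2\langle EX^*(y-Xf_\lambda),\Delta\rangle .$$

The optimality condition for $f_\lambda$ gives $\Lambda\ge0$. Expanding the square in $R$ gives

$$R(\hat f)-R^*+\lambda J(\hat f)=A(\lambda)+\|\Delta\|_P^2+\Lambda.\tag{A2}$$

Comparing criterion (2) at $\hat f$ and at $f_\lambda$ gives

$$\|\Delta\|_n^2+\Lambda\le2\langle\xi,\Delta\rangle,\tag{A3}$$

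$$\|\Delta\|_n^2+\lambda J(\hat f)\le\lambda J(f_\lambda)+2\bar b\|\Delta\|_n+2\langle\zeta,\Delta\rangle.\tag{A4}$$

### A.2. A Leave-One-Out Bound

The following lemma passes from the empirical norm to the population norm. Its use of exchangeability and leverages follows the treatment of ridge regression in [6,7].

**Lemma A1.** *Let $|P|_2\le\sigma^2$. Fix $f^\circ\in\mathcal H$ and numbers $B>0$, $D\ge0$ and $T$ such that*

$$J(f^\circ)\le B,\qquad T\ge4\kappa B,\qquad s:=\frac{2\kappa^2B}{n\lambda}\le\frac14 .$$

*Let $\mathcal E=\{J(\hat f)\le B,\ \|\hat f-f^\circ\|_n^2\le D\}$. Then*

$$E\big[\|\hat f-f^\circ\|_P^2\,1_{\mathcal E}\big]\le4D+\frac{400Q\kappa BT}n+\frac{128sT^2}n+64s^2\sigma^2+\frac{4\kappa^2B^2\sigma^2}{T^2}.$$

**Proof.** Take $n+1$ subjects. Let $f_i$ be the estimator computed without subject $i$, and let $g$ minimize

$$F(f)=\sum_{j=1}^{n+1}\|y_j-X_jf\|_2^2+n\lambda J(f).$$

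Write $r_i=\|y_i-X_ig\|_2$, $a_i=\|X_i(f_i-g)\|_2$ and $d_i=\|X_i(f_i-f^\circ)\|_2$. Let $I$ be the set of $i$ for which $\|y_i\|_2\le T$ and the sample without subject $i$ lies in $\mathcal E$.

Since $f_i$ minimizes $F$ with its $i$th term removed,

$$0\le F(f_i)-F(g)\le\|y_i-X_if_i\|_2^2-r_i^2\le a_i^2+2r_ia_i.\tag{A5}$$

For $i\in I$ it follows that $r_i\le T+\kappa B\le2T$, and we also have $d_i\le2\kappa B$. Moreover, $\sum_jr_j^2\le F(0)=\sum_j\|y_j\|_2^2$.

*Step 1: curvature.* By the optimality of $g$, there are $u_v\in\mathcal H_v$ with $\|u_v\|\le1$ and $\Pi_vg=\|\Pi_vg\|u_v$ such that $2\sum_jX_j^*(y_j-X_jg)=n\lambda\sum_vw_vu_v$. Consequently,

$$F(f)-F(g)=\sum_j\|X_j(f-g)\|_2^2+n\lambda\sum_vw_v\big(\|\Pi_vf\|-\langle u_v,f\rangle\big).$$

Let $V=\operatorname{span}(u_1,\dots,u_Q)$. This space contains $g$ and does not depend on $i$. For each $v$,

$$\big\|\Pi_vf-\|\Pi_vf\|u_v\big\|^2\le2\|\Pi_vf\|\big(\|\Pi_vf\|-\langle u_v,f\rangle\big).$$

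Put $\rho=n\lambda/(2B)=\kappa^2/s$. Summing over $v$ and using (A5), we obtain, for $i\in I$,

$$\sum_{j=1}^{n+1}\|X_j(f_i-g)\|_2^2+\rho\|\Pi_{V^\perp}(f_i-g)\|^2\le a_i^2+2r_ia_i.\tag{A6}$$

*Step 2: leverages.* Define

$$Sf=(X_1f,\dots,X_{n+1}f,\sqrt\rho\,\Pi_{V^\perp}f)\in L^2[0,1]^{n+1}\oplus\mathcal H,$$

and let $\pi_i$ be the $i$th coordinate map. The space $W=S(V^\perp)$ is closed, because $S$ is bounded below on $V^\perp$. Every $\omega\in W$ satisfies $\|\pi_i\omega\|_2\le\sqrt s\,\|\omega\|$.

The space $S(\mathcal H)$ is the orthogonal sum of $W$ and a space of dimension at most $Q$. Let $(e_k)$ be an orthonormal basis of the latter, and put $h_i=\sum_k\|\pi_ie_k\|_2^2$. Then $\sum_ih_i\le Q$, and the Cauchy–Schwarz inequality gives

$$\|X_if\|_2^2\le(s+h_i)\|Sf\|^2\qquad(f\in\mathcal H).$$

Set $\theta=\kappa B/T\le1/4$ and $I_0=\{i\in I:h_i\le\theta\}$. For $i\in I_0$, (A6) gives $a_i^2\le(s+h_i)(a_i^2+2r_ia_i)$ with $s+h_i\le1/2$. Hence $a_i\le4(s+h_i)r_i$, and

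$$\sum_{i\in I_0}a_i^2\le32s^2\sum_j\|y_j\|_2^2+128Q\kappa BT.\tag{A7}$$

*Step 3: summation.* Suppose that $I_0$ is nonempty, and choose $i_0\in I_0$. By (A6), $\sum_{j\ne i_0}\|X_j(f_{i_0}-g)\|_2^2\le2r_{i_0}a_{i_0}$. The definition of $\mathcal E$ then gives

$$\sum_{j\ne i_0}\|X_j(g-f^\circ)\|_2^2\le2nD+4r_{i_0}a_{i_0}\le2nD+64sT^2+64\kappa BT.\tag{A8}$$

For $i\in I_0\setminus\{i_0\}$, use $d_i^2\le2a_i^2+2\|X_i(g-f^\circ)\|_2^2$ together with (A7) and (A8). At most $Q/\theta+1\le2Q/\theta$ indices of $I$ remain, and they contribute at most $8Q\kappa BT$. Whether or not $I_0$ is empty, we obtain

$$\sum_{i\in I}d_i^2\le4nD+400Q\kappa BT+128sT^2+64s^2\sum_j\|y_j\|_2^2.$$

The variables $d_i^21_{\{i\in I\}}$ are identically distributed, so we take expectations and divide by $n+1$. Finally, a new subject with $\|y\|_2>T$ contributes at most $4\kappa^2B^2\Pr(\|y\|_2>T)\le4\kappa^2B^2\sigma^2/T^2$. □

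### A.3. The Stochastic Terms

Write $|f|_\tau^2=\|f\|_P^2+\tau\|f\|^2$.

**Lemma A2.** *For every $P\in\mathcal P$, $\tau\mathcal N(\tau)\to0$ as $\tau\to0$. For each $\tau>0$, there is a random $z\ge0$ with $Ez^2\le\mathcal N(\tau)/n$ such that, for all $f\in\mathcal H$,*

$$|\langle\zeta,f\rangle|\le z|f|_\tau,\qquad \big|\|f\|_P^2-\|f\|_n^2\big|\le z|f|_\tau\|f\|,\qquad |f|_\tau\le\|f\|_n+(\sqrt\tau+z)\|f\|.$$

**Proof.** We have $\tau\ell_\tau(t)\le\kappa^2$. As $\tau\to0$, this quantity tends to the squared norm of the projection of $\Phi_t$ onto $\ker C_t$. That limit has mean zero, so dominated convergence gives the first claim.

Let $C=EX^*X=\int C_t\,dt$ and $C_n=n^{-1}\sum_iX_i^*X_i$. For $\omega\in L^2[0,1]$,

$$|\langle X^*\omega,f\rangle|\le\int|\omega(t)|\,\ell_\tau(t)^{1/2}\langle f,(C_t+\tau)f\rangle^{1/2}dt\le\Big(\int\omega^2\ell_\tau\Big)^{1/2}|f|_\tau .$$

Thus $\|(C+\tau)^{-1/2}X^*\omega\|^2\le\int\omega^2\ell_\tau$. Taking $\omega=Xf$ and summing over an orthonormal basis of $\mathcal H$ gives $\|(C+\tau)^{-1/2}X^*X\|_{HS}^2\le\kappa^2\int\ell_\tau$. Hence

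$$z^2=\|(C+\tau)^{-1/2}\zeta\|^2+\|(C+\tau)^{-1/2}(C_n-C)\|_{HS}^2$$

has the stated mean bound and satisfies the first two inequalities. The second inequality gives $|f|_\tau^2\le\|f\|_n^2+\tau\|f\|^2+z|f|_\tau\|f\|$, which implies the third. □

### A.4. The Gaussian Kernel

Let $(\varphi_j)$ be orthonormal in $L^2[0,1]$. The functions

$$\psi_{j,d}(u)=e^{-\|u\|_2^2/2}\langle u,\varphi_j\rangle^d/\sqrt{d!},\qquad j,d\ge1,$$

are orthonormal in $\mathcal G$ (compare [18]). Indeed, they correspond to the orthonormal tensors $\varphi_j^{\otimes d}$ under the feature map $u\mapsto e^{-\|u\|_2^2/2}(u^{\otimes d}/\sqrt{d!})_{d\ge0}$, whose closed span contains these tensors. For $g\in\mathcal G$, the reproducing property gives

$$g(s\varphi_j)=e^{-s^2/2}\Big\{g(0)+\sum_{d\ge1}\langle g,\psi_{j,d}\rangle\frac{s^d}{\sqrt{d!}}\Big\}.\tag{A9}$$

We regard $\mathcal G$ as the main effect space of $x_1$ in $\mathcal H$.

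In the examples below, $x_1(t,\cdot)=u$ and $y(t)=y$ are constant in $t$, and the other covariates vanish. Put $\bar f(u)=\int_0^1f(t,u,0,\dots,0)\,dt$. Jensen's inequality gives $\|c-Xf\|_2^2\ge(c-\bar f(u))^2$ for every constant $c$. Integration and evaluation are bounded functionals on the tensor factors. Hence, for $f\in\mathcal H$, the function $\bar f$ is a constant plus some $g\in\mathcal G$ with $\|g\|\le c_2\|f\|$, where $c_2$ does not depend on $f$.

## Appendix B. Proofs of Theorem 1 and Proposition 1

### B.1. Condition (a) Implies (4) and (b)

Write $\lambda=\lambda_n$, and suppose that $\lambda\sqrt n\ge c>0$ for large $n$. Put $\alpha=A(\lambda)+\lambda$, which tends to zero.

Apply Lemma A2 with $\tau=\lambda$. Then $z^2=o_p(1/(n\lambda))=o_p(\lambda)$, so

$$|\langle\zeta,\Delta\rangle|\le o_p(\sqrt\lambda)\|\Delta\|_n+o_p(\lambda)\|\Delta\|.\tag{A10}$$

We have $\bar b^2=O_p(\alpha)$ and $\lambda\|\Delta\|\le\lambda J(\hat f)+\alpha$. Substitution in (A4) gives

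$$\|\Delta\|_n^2+\lambda J(\hat f)\le\alpha+O_p(\sqrt\alpha)\|\Delta\|_n+o_p(1)\{\lambda J(\hat f)+\alpha\}.$$

Therefore $\|\Delta\|_n^2+\lambda J(\hat f)=O_p(\alpha)$.

By (A1), $\|\xi-\zeta\|=O_p(\sqrt{\alpha/n})=o_p(\lambda)$. Combining this with (A3) and (A10), we get

$$\|\Delta\|_n^2+\Lambda\le o_p(\sqrt{\lambda\alpha})+o_p(\lambda)\,O_p(\alpha/\lambda)=o_p(\alpha).$$

It remains to bound $\|\Delta\|_P$. Fix $K\ge1$ and $\eta\in(0,1)$, and apply Lemma A1 with

$$f^\circ=f_\lambda,\qquad B=K\alpha/\lambda,\qquad D=\eta\alpha,\qquad T=\eta\sqrt n .$$

Its conditions hold for large $n$, because $B/\sqrt n\le K\alpha/c\to0$ and $s\le2\kappa^2K\alpha/c^2\to0$. The lemma gives

$$E[\|\Delta\|_P^21_{\mathcal E}]\le C_K\eta\alpha+O(\alpha^2),$$

where $C_K$ does not depend on $\eta$ or $n$. For every $t>0$, Markov's inequality now yields

$$\limsup_n\Pr(\|\Delta\|_P^2>t\alpha)\le\limsup_n\Pr(\lambda J(\hat f)>K\alpha)+C_K\eta/t .$$

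Let $\eta\to0$ and then $K\to\infty$. This shows that $\|\Delta\|_P^2=o_p(\alpha)$. Equation (A2) proves (4), and (b) follows.

### B.2. Proof of Proposition 1, and of (d) and (c) under (a)

Let $f^*$ have the smallest penalty $J_0$ among the minimizers of $R$. Then $A(\lambda)\le\lambda J_0$, so $J(f_\lambda)\le J_0$ and $R(f_\lambda)\to R^*$ as $\lambda\to0$. Every weak limit point of $f_\lambda$ therefore minimizes $R$. Weak lower semicontinuity gives $J(f_\lambda)\to J_0$, and hence

$$A(\lambda)=\lambda J_0+o(\lambda).\tag{A11}$$

Put $\Delta_*=\hat f-f^*$. Since $y=Xf^*+\epsilon$, criterion (2) gives

$$\|\Delta_*\|_n^2+\lambda J(\hat f)\le\lambda J_0+2\langle\zeta,\Delta_*\rangle .$$

Use Lemma A2 with $\tau=\lambda$, so that $z^2=o_p(\lambda)$ by assumption. Then (A10) holds for $\Delta_*$. It follows that $\|\Delta_*\|_n^2=O_p(\lambda)$ and $J(\hat f)=O_p(1)$, and hence $|\Delta_*|_\lambda=O_p(\sqrt\lambda)$.

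By the same lemma, both $\langle\zeta,\Delta_*\rangle$ and $\|\Delta_*\|_P^2-\|\Delta_*\|_n^2$ are $o_p(\lambda)$. Since $\|\Delta_*\|_P^2=R(\hat f)-R^*$,

$$R(\hat f)-R^*+\lambda J(\hat f)\le\lambda J_0+o_p(\lambda).$$

On the other hand, (3) and (A11) give

$$\tfrac12\{R(\hat f)-R^*\}+\lambda J(\hat f)\ge\tfrac12A(2\lambda)=\lambda J_0+o(\lambda).$$

Subtracting proves Proposition 1.

Under (a), Lemma A2 gives $\mathcal N(\lambda_n)=o(1/\lambda_n)=o(n\lambda_n)$. Thus (a) implies (d), which implies (c).

### B.3. Divergence When (a) Fails

We construct pairs of covariate values in orthogonal directions. Fitting the noise near the origin forces a steep slope, which produces a large error at the second value of each pair.

*Step 1: the distribution.* For $k\ge1$, put $p_k=1/\{(e-1)k!\}$ and $r_k=1/k$. Then $\sum_kp_k=1$ and $\sum_{l>k}p_l\le p_k/k$. Since $\liminf n\lambda_n^2=0$, we can choose $n_1<n_2<\cdots$ recursively so that

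$$h_k:=k\lambda_{n_k}\sqrt{n_k/p_k}\le\frac{p_k}{k^2},\qquad m_k:=n_kp_k\ge k\Big(1+\sum_{l<k}M_l\Big),\qquad M_k:=\lceil km_k\rceil .$$

Take an orthonormal family $\{\varphi_{kj}:k\ge1,\ j\le M_k\}$. Draw a level $k$ with probability $p_k$, an index $j$ uniformly from $\{1,\dots,M_k\}$, and $s$ uniformly from $\{h_k,r_k\}$. Set $u=s\varphi_{kj}$, and let $y$ be an independent symmetric sign. Then $f^*=0$ and $R(f)=1+\|f\|_P^2$.

We work at $n=n_k$ and omit the subscript $k$ from $p,h,r,m,M$ and $\varphi_{kj}$. Stochastic orders refer to $k\to\infty$. Note that $n\lambda=h\sqrt m/k$.

*Step 2: the estimator fits the noise.* Call an observation *isolated* if it has level $k$ and no other observation has its direction. Let $U$ count the observations of level at least $k$ that are not isolated. Then

$$EU\le m/k+m^2/M\le2m/k.$$

Observations of level below $k$ occupy at most $2\sum_{l<k}M_l\le2m/k$ points. Let $n_<$ be their number. For any function $f$, their total loss is at least $n_<-Z$, where

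$$Z=\sum_{a}\frac1{n_a}\Big(\sum_{i:u_i=a}y_i\Big)^2 .$$

Here $a$ runs over the occupied points, and $n_a$ is the number of observations at $a$. Each term has conditional mean one given the covariates, so $EZ\le2m/k$.

Write each isolated observation as $u_i=s_i\varphi_{j(i)}$, and define

$$f^\circ=\sum_{i\text{ isolated}}y_i\,s_i^{-1}e^{s_i^2/2}\,\psi_{j(i),1}.$$

This function interpolates the isolated observations and vanishes at all other observations. Also, $J(f^\circ)=O_p(\sqrt m/h)$. Comparing $\hat f$ with $f^\circ$ in (2), and writing $\bar f$ for the time average of $\hat f$, we obtain

$$\sum_{i\text{ isolated}}\{y_i-\bar f(u_i)\}^2+n\lambda J(\hat f)\le Z+U+n\lambda J(f^\circ)=O_p(m/k).\tag{A12}$$

In particular, the component $g\in\mathcal G$ of $\bar f$ satisfies $\|g\|=O_p(\sqrt m/h)$.

*Step 3: extrapolation.* Let $\mathcal S$ be the set of directions containing an isolated observation with $s=h$. Then $|\mathcal S|=m/2+o_p(m)$. For a vector indexed by $\mathcal S$, let $|\cdot|_0$ denote its Euclidean norm after subtraction of its mean.

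Put $F_s=(\bar f(s\varphi_j))_{j\in\mathcal S}$ and $a=(\langle g,\psi_{j,1}\rangle)_{j\in\mathcal S}$. By (A9), Bessel's inequality and $\sum_{d\ge2}1/d!<1$,

$$\big|F_s-se^{-s^2/2}a\big|_0\le s^2e^{-s^2/2}\|g\|\qquad(0<s\le1).$$

The signs are independent of $\mathcal S$, so the vector of responses in these directions has squared seminorm $m/2+o_p(m)$. By (A12), $|F_h|_0\ge\sqrt m\,\{2^{-1/2}-o_p(1)\}$. Applying the last display at $s=h$ and at $s=r$ gives

$$|F_r|_0\ge re^{-1/2}\Big\{\frac{|F_h|_0}h-(h+r)\|g\|\Big\}\ge\frac{r\sqrt m}h\{(2e)^{-1/2}-o_p(1)\}.$$

Each point $r\varphi_j$ has probability $p/(2M)$, and $M\le2km$. Hence

$$\|\hat f\|_P^2\ge\frac p{2M}|F_r|_0^2\ge\frac p{4k^3h^2}\Big\{\frac1{2e}-o_p(1)\Big\}.$$

Since $p/(k^3h^2)\ge k/p\to\infty$, the risk diverges in probability. Thus (b), (c) and (d) all fail, which completes the proof of Theorem 1. □

## Appendix C. Proof of Theorem 2

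By (A1) and Markov's inequality, with probability at least $1-3\delta$,

$$\max(\|\zeta\|,\|\xi\|)\le\frac{\kappa\sigma}{\sqrt{n\delta}}\le\frac\lambda4,\qquad \bar b^2\le\frac{E\bar b^2}\delta .$$

On this event, (A4) gives

$$\lambda J(\hat f)\le\lambda J(f_\lambda)+\bar b^2+\frac\lambda2\{J(\hat f)+J(f_\lambda)\}.$$

Hence $J(\hat f)\le B:=3A(\lambda)/(\lambda\delta)$. If $A(\lambda)=0$, then $\hat f=f_\lambda=0$ and (5) holds.

Otherwise, put

$$\nu=\frac{\kappa\sigma B}{\sqrt n}=\frac{3\gamma A(\lambda)}\delta\le\frac{\sigma^2}4 .$$

Since $\|\Delta\|\le2B$, (A3) gives $\|\Delta\|_n^2+\Lambda\le D:=4\nu/\sqrt\delta$ on the same event.

Apply Lemma A1 with $f^\circ=f_\lambda$ and $T=\sigma\sqrt n$. Its conditions hold because $4\kappa B=4\nu\sqrt n/\sigma\le T$ and $s=2\gamma\nu/\sigma^2\le1/96$. The five terms in the lemma are at most $16\nu/\sqrt\delta$, $400Q\nu$, $6\nu$, $\nu$ and $\nu$, respectively. Their sum is at most $220Q\nu/\sqrt\delta$.

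One more application of Markov's inequality shows that, with probability at least $1-4\delta$,

$$\|\Delta\|_P^2+\Lambda\le221Q\nu\delta^{-3/2}\le700Q\gamma\delta^{-5/2}A(\lambda).$$

Equation (A2) now gives (5). □

## Appendix D. Proof of Theorem 3

We use Assouad's method [19]. For part (ii), we combine it over several scales, as for the individual lower bounds in [20].

Let $u=\varphi_j$ with probability $\pi_j$. Given $u=\varphi_j$, let $y\in\{-1,1\}$ have mean $\omega_jh_j$, where $\omega_j=\pm1$, $0<h_j\le1/2$ and $\sum_jh_j^2<\infty$. The regression function is $f_\omega=\sqrt e\sum_j\omega_jh_j\psi_{j,1}\in\mathcal H$, and

$$J(f_\omega)\le c_1\Big(\sum_jh_j^2\Big)^{1/2},\qquad c_1=\sqrt e\,|w| .$$

For an estimator $\tilde f_n$ with time average $\bar f$,

$$R(\tilde f_n)-R^*\ge\sum_j\pi_j\{\bar f(\varphi_j)-\omega_jh_j\}^2 .$$

Give the $\omega_j$ independent uniform priors. Suppose that $M$ indices share values $\pi$ and $h$ with $n\pi h^2\le1/8$. The Kullback–Leibler divergence between sample distributions that differ in one of these signs is

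$$n\pi h\log\frac{1+h}{1-h}\le4n\pi h^2\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Each of these signs is therefore estimated incorrectly with probability at least $1/4$. The fraction of incorrect signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. Consequently,

$$E_\omega\Pr\nolimits_\omega\{R(\tilde f_n)-R^*\ge M\pi h^2/8\}\ge1/7.\tag{A13}$$

*(i)* Put $a=\Gamma(n^{-1/2})$. Concavity gives $na\ge\Gamma(1)\sqrt n\ge1$ and $\Gamma(\lambda)\ge a\min(1,\lambda\sqrt n)$. Take

$$M=\lceil na\rceil\le2na,\qquad \pi=1/M,\qquad h^2=c_0a,\qquad c_0=\min\{1/8,\ 1/(2c_1^2)\}.$$

Then $n\pi h^2\le1/8$. Evaluating (3) at $0$ and at $f_\omega$ gives

$$A(\lambda)\le\min\{h^2,\ \lambda c_1h\sqrt M\}\le a\min(1,\lambda\sqrt n)\le\Gamma(\lambda).$$

All these distributions thus belong to $\mathcal P(\Gamma)$, and (A13) proves (i) with $c=c_0/8$.

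*(ii)* Choose $n_1<n_2<\cdots$ with $\rho_{n_k}\le8^{-k}$. At level $k$, use $M_k=\lceil\sqrt{n_k}\rceil$ indices, each with $\pi=2^{-k}/M_k$ and $h^2=2^{-k}/(8M_k)$. Then $\sum_jh_j^2=1/8$, so every distribution in the family belongs to $\mathcal P_0$. Also, $n_k\pi h^2\le1/8$ at level $k$.

At sample size $n_k$, the threshold in (A13) is

$$\frac{4^{-k}}{64M_k}\ge\frac{2^k}{128}\,\rho_{n_k}n_k^{-1/2}.$$

By the reverse Fatou lemma, there is one fixed $\omega$ for which the probabilities of reaching these thresholds have limit superior at least $1/7$. For this distribution, the excess risk is not $O_p(\rho_nn^{-1/2})$. □

## References

1. Pan, R.; Wang, Z.; Wu, Y. Detection of interaction effects in a nonparametric concurrent regression model. *Entropy* **2023**, *25*, 1327.
2. Zhai, Y.; Wang, Z.; Wang, Y. A nonparametric concurrent regression model with multivariate functional inputs. *Stat. Its Interface*, as cited in [1].
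3. Lin, Y.; Zhang, H.H. Component selection and smoothing in multivariate nonparametric regression. *Ann. Stat.* **2006**, *34*, 2272–2297.
4. Wang, Z.; Dong, H.; Ma, P.; Wang, Y. Estimation and model selection for nonparametric function-on-function regression. *J. Comput. Graph. Stat.* **2022**, *31*, 835–845.
5. Christmann, A.; Steinwart, I. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli* **2007**, *13*, 799–819.
6. Zhang, T. Leave-one-out bounds for kernel methods. *Neural Comput.* **2003**, *15*, 1397–1437.
7. Mourtada, J.; Rosasco, L. An elementary analysis of ridge regression with random design. *C. R. Math.* **2022**, *360*, 1055–1063.
8. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
9. Mollenhauer, M.; Mücke, N.; Meunier, D.; Gretton, A. Regularized least squares learning with heavy-tailed noise is minimax optimal. *arXiv* **2025**, arXiv:2505.14214.
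10. Mendelson, S.; Neeman, J. Regularization in kernel learning. *Ann. Stat.* **2010**, *38*, 526–565.
11. Steinwart, I.; Hush, D.; Scovel, C. Optimal rates for regularized least squares regression. In Proceedings of the 22nd Conference on Learning Theory, 2009.
12. Schölpple, M.; Liu, F.; Steinwart, I. Self-regularized learning methods. *arXiv* **2026**, arXiv:2603.17160.
13. Page, S.; Grünewälder, S. Ivanov-regularised least-squares estimators over large RKHSs and their interpolation spaces. *J. Mach. Learn. Res.* **2019**, *20*; arXiv:1706.03678.
14. Koltchinskii, V.; Yuan, M. Sparsity in multiple kernel learning. *Ann. Stat.* **2010**, *38*, 3660–3695.
15. Suzuki, T.; Sugiyama, M. Fast learning rate of multiple kernel learning: Trade-off between sparsity and smoothness. *Ann. Stat.* **2013**, *41*, 1381–1405.
16. Bousquet, O.; Elisseeff, A. Stability and generalization. *J. Mach. Learn. Res.* **2002**, *2*, 499–526.
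17. Steinwart, I.; Christmann, A. *Support Vector Machines*; Springer: New York, NY, USA, 2008.
18. Steinwart, I.; Hush, D.; Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* **2006**, *52*, 4635–4643.
19. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
20. Györfi, L.; Kohler, M.; Krzyżak, A.; Walk, H. *A Distribution-Free Theory of Nonparametric Regression*; Springer: New York, NY, USA, 2002.
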